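\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf The Gap Penalty Method for Mathematical Programming with Complementarity Constraints: Convergence without Linear Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and Ohtsuka (2025) analyzed the gap penalty method for mathematical programming with complementarity constraints (MPCC). They obtained strongly stationary limits from second-order points of the penalty problems under the MPCC linear independence constraint qualification (MPCC-LICQ) and upper-level strict complementarity (ULSC). This study removes the MPCC-LICQ. The method has a penalty parameter $\mu$ and two shape parameters $0<a<b$, and we let $a$, $b/a$ and $\mu/a$ tend to infinity. A limit of approximate second-order points with bounded cost is then Mordukhovich (M-) stationary under two conditions: (i) MPCC quasinormality holds; (ii) the equality constraints alone have a full-rank Jacobian. The limit is strongly stationary if the limiting multiplier satisfies ULSC. For affine equality and inequality constraints, no constraint qualification is needed. The conclusions also hold for fixed $a$ and $b$ when $a$ exceeds an explicit threshold, which is zero under the MPCC-LICQ. Linear examples show that neither $a\to\infty$ nor $b/a\to\infty$ can be dropped, and that the result is false for the product penalty and the Scholtes relaxation.
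\end{abstract}

\section{Introduction}

\subsection{Background}

Mathematical programming with complementarity constraints (MPCC) arises in bilevel optimization and in the optimal control of systems with contacts or switches. Since the usual constraint qualifications (CQs) fail for these problems, a common approach is to solve a sequence of smooth penalized or relaxed problems.

First-order points of such problems typically lead only to Clarke stationarity. Second-order points lead to Mordukhovich (M-) stationarity under the MPCC linear independence constraint qualification (MPCC-LICQ), and to strong stationarity under a further condition such as upper-level strict complementarity (ULSC). Results of this type are known for the Scholtes relaxation \cite{scholtes} and for penalty methods \cite{huralph,huang,atw}. For a second-order augmented Lagrangian method, Andreani, Secchin and Silva \cite{ass} weakened the MPCC-LICQ when the multipliers of that method stay bounded, but still needed it in the general case. The MPCC-LICQ is restrictive. It fails whenever there are more active constraints than variables, even if all constraints are affine.

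Weaker CQs have been reached by other means. The relaxation in \cite{ks13} gives M-stationarity from exact Karush--Kuhn--Tucker (KKT) points, although this property is lost under inexact solves \cite{ks15}. The methods in \cite{guodeng,jia,lammel} keep a disjunctive constraint in every subproblem, and \cite{jia} needs only asymptotic regularity. Bai, Zeng and Zhang \cite{bai} showed that first-order points of a regularized gap penalty for bilevel programs may have a limit that is not M-stationary. They recovered M-stationarity by keeping the complementarity constraints exactly and letting one penalty parameter dominate another. The Lasry--Lions smoothings in \cite{wang25,wang26} and the bounding algorithm in \cite{wangbiegler} use different subproblems and reach Clarke or M-stationary points, depending on the assumptions. Methods with combinatorial steps reach Bouligand stationary points under Mangasarian--Fromovitz or linear independence conditions \cite{nurkanovic,birgin}.

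The \emph{gap penalty method} of Lin and Ohtsuka \cite{lin24} replaces all complementarity constraints by one continuously differentiable cost term, the D-gap function. Their main convergence result \cite[Theorem 3]{lin25} states that a limit of second-order points with bounded cost is strongly stationary if the MPCC-LICQ and ULSC hold there.

\subsection{Contribution}

This study shows that the gap penalty method does not need the MPCC-LICQ. The subproblems are unchanged. Only the two parameters $0<a<b$ of the D-gap function, which are constant in \cite{lin25}, are updated together with the penalty parameter $\mu$.

First, if $a\to\infty$, $b/a\to\infty$ and $\mu/a\to\infty$, then limits of approximate second-order points are M-stationary under MPCC quasinormality and a rank condition on the equality constraints alone. They are strongly stationary if the limiting multiplier satisfies ULSC (Theorem~\ref{thm:main}). The parameter rule uses no problem data. For affine equality and inequality constraints, no CQ remains (Corollary~\ref{cor:affine}).

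Second, the same conclusions hold for fixed $a$ and $b$ when $a$ exceeds an explicit threshold. The threshold is zero under the MPCC-LICQ, so \cite[Theorem 3]{lin25} is a special case.

Third, neither $a\to\infty$ nor $b/a\to\infty$ can be omitted, and ULSC cannot be omitted from the strong stationarity statement. Moreover, local minimizers of the product penalty and of the Scholtes relaxation can converge to a point that is not M-stationary, even for linear data (Theorem~\ref{thm:sharp}).

We know of no earlier theorem that derives M-stationarity from second-order conditions for a smooth penalty under quasinormality, or for arbitrary affine constraints. Two ingredients of the proof are known. Negative curvature is used to exclude unwanted multiplier signs as in \cite{scholtes,lin25}, and multipliers are bounded through their signs under quasinormality as in \cite{afss}. Updating $a$ and $b$ is also known for variational inequalities \cite{solodov}, where $a$ is decreased. The new step is Lemma~\ref{lem:growing}. It permits pairs with two negative multipliers, but shows that one of the two has relative size $O(a/b)$.

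\subsection{Outline and notation}

Section~\ref{sec:mpcc} recalls the MPCC concepts and the reformulation. Section~\ref{sec:lc1} treats second-order conditions, Section~\ref{sec:conv} contains the convergence analysis, and Section~\ref{sec:concl} concludes.

Norms are Euclidean, gradients are row vectors, and $\min$ acts componentwise. For an index set $S$, the corresponding subvector of $\lambda$ is $\lambda_S$. A direction $d$ has blocks $d_x,d_\lambda,d_\eta$, and $d_{\lambda,S}$ means $(d_\lambda)_S$. A superscript $k$ is an iteration counter.

\section{Mathematical programming with complementarity constraints}\label{sec:mpcc}

\subsection{MPCC-tailored concepts}

With $z=(x,\lambda,\eta)\in\mathbb R^{n_x}\times\mathbb R^{n_\lambda}\times\mathbb R^{n_\lambda}$, we study
\begin{equation}\label{eq:mpcc}
\min_z\ J(z)\quad\text{s.t.}\quad h(z)=0,\qquad 0\le\lambda\perp\eta\ge0,
\end{equation}
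where the cost $J$ and the $\mathbb R^{n_h}$-valued function $h$ are twice continuously differentiable. At a feasible point $\bar z$, put
\[
\mathcal I_\lambda=\{i:\bar\lambda_i=0<\bar\eta_i\},\quad
\mathcal I_\eta=\{i:\bar\eta_i=0<\bar\lambda_i\},\quad
\mathcal I_{\lambda\eta}=\{i:\bar\lambda_i=\bar\eta_i=0\},\quad
\mathcal A=\mathcal I_\lambda\cup\mathcal I_{\lambda\eta}.
\]
For multipliers $u\in\mathbb R^{n_h}$ and $v,w\in\mathbb R^{n_\lambda}$, write
\[
G(z;u,v,w)=u^T\nabla_z h(z)-v^T\nabla_z\lambda-w^T\nabla_z\eta .
\]

\begin{definition}[Stationarity]
The pair $(v,w)$ has the \emph{M-pattern} at $\bar z$ if
\begin{itemize}
\item $w_i=0$ for $i\in\mathcal I_\lambda$, and $v_i=0$ for $i\in\mathcal I_\eta$;
\item for each $i\in\mathcal I_{\lambda\eta}$, either $v_iw_i=0$ or $v_i,w_i>0$.
\end{itemize}
An \emph{M-multiplier} is a triple $(u,v,w)$ such that $(v,w)$ has the M-pattern and $\nabla_zJ(\bar z)+G(\bar z;u,v,w)=0$. The point $\bar z$ is \emph{M-stationary} if an M-multiplier exists. It is \emph{strongly stationary} if one exists with $v_i,w_i\ge0$ for all $i\in\mathcal I_{\lambda\eta}$. A multiplier satisfies \emph{ULSC} if $v_iw_i\ne0$ for all $i\in\mathcal I_{\lambda\eta}$.
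\end{definition}

The pairs with the M-pattern form a closed, generally nonconvex, cone.

\begin{definition}[Constraint qualifications \cite{scholtes,ks10,yezhang}]
A nonzero triple $(u,v,w)$ is \emph{abnormal} at $\bar z$ if $(v,w)$ has the M-pattern and $G(\bar z;u,v,w)=0$.
\begin{itemize}
\item The \emph{MPCC-LICQ} holds if the gradients at $\bar z$ of all $h_l$, of $\lambda_i$ for $i\in\mathcal A$, and of $\eta_i$ for $i\in\mathcal I_\eta\cup\mathcal I_{\lambda\eta}$ are linearly independent.
\item The \emph{no nonzero abnormal multiplier CQ} (NNAMCQ) holds if there is no abnormal triple.
\item \emph{MPCC quasinormality} holds if no abnormal triple admits a sequence $y^k\to\bar z$ such that, for all $k,l,i$,
\begin{equation}\label{eq:qn}
u_l\ne0\Rightarrow u_lh_l(y^k)>0,\qquad
v_i\ne0\Rightarrow v_i\lambda_i(y^k)<0,\qquad
w_i\ne0\Rightarrow w_i\eta_i(y^k)<0 .
\end{equation}
Here $\lambda_i(y)$ and $\eta_i(y)$ are the coordinates of $y$.
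\end{itemize}
\end{definition}

The last condition is called generalized quasinormality in \cite{ks10}. Each of the three conditions implies the next. Quasinormality also holds at every feasible point if $h$ is affine. In that case $u^Th-v^T\lambda-w^T\eta$ vanishes identically for an abnormal triple, whereas \eqref{eq:qn} would make it positive at $y^k$.

For $S\subset\mathcal A$, define $\Phi_S(z)=(h(z),\lambda_S)$ and $\mathcal M_S=\{z:\Phi_S(z)=0\}$. The first statement below is a case of the error bound theorem of Minchenko and Tarakanov \cite{minchenko}. The Appendix gives a proof of both statements.

\begin{proposition}\label{prop:eb}
If MPCC quasinormality holds at $\bar z$, there are $\kappa>0$ and an open neighborhood $U$ of $\bar z$ such that
\begin{equation}\label{eq:eb}
\dist(z,\mathcal M_S)\le\kappa\|\Phi_S(z)\|\qquad\text{for all }z\in U,\ S\subset\mathcal A .
\end{equation}
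Furthermore, \eqref{eq:eb} implies
\begin{equation}\label{eq:eblin}
\dist\big(e,\ker\nabla_z\Phi_S(y)\big)\le\kappa\|\nabla_z\Phi_S(y)e\|\qquad\text{for all }y\in\mathcal M_S\cap U\text{ and all }e .
\end{equation}
\end{proposition}

\subsection{Gap penalty reformulation for MPCC}

For $0<a<b$, the D-gap function \cite[Section 10.3]{fp} is $\varphi^{ab}(z)=\sum_i\delta^{ab}(\lambda_i,\eta_i)$, where
\begin{equation}\label{eq:delta}
2\delta^{ab}(s,t)=\frac{b-a}{ab}t^2-\frac1a\max(0,t-as)^2+\frac1b\max(0,t-bs)^2 .
\end{equation}
It has a Lipschitz gradient, is nonnegative, and vanishes exactly when $0\le\lambda\perp\eta\ge0$. The reformulation of \cite{lin24,lin25} is
\[
\mathcal P_{gap}(\mu,a,b):\qquad \min_z\ J(z)+\mu\varphi^{ab}(z)\quad\text{s.t.}\quad h(z)=0 .
\]
With a point $z$ we associate the multiplier estimates
\[
v=-\mu\nabla_\lambda\varphi^{ab}(z)^T,\qquad w=-\mu\nabla_\eta\varphi^{ab}(z)^T,
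\]
and the partition
\[
L=\{i:\eta_i\ge b\lambda_i\},\qquad
N=\{i:a\lambda_i<\eta_i<b\lambda_i\},\qquad
E=\{i:\eta_i<b\lambda_i,\ \eta_i\le a\lambda_i\}.
\]
We also use the quadratic forms
\begin{align}
q_+(s,t)&=bs^2-2st+\frac{t^2}a=(b-a)s^2+\frac{(t-as)^2}a=\frac{b-a}{ab}t^2+\frac{(t-bs)^2}b,\label{eq:qplus}\\
q_-(s,t)&=-as^2+2st-\frac{t^2}b=(b-a)s^2-\frac{(t-bs)^2}b=\frac{b-a}{ab}t^2-\frac{(t-as)^2}a.\label{eq:qminus}
\end{align}
Expanding \eqref{eq:delta} gives four cases:
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c|c}
 & 2\delta^{ab}(\lambda_i,\eta_i) & v_i/\mu & w_i/\mu\\ \hline
i\in L,\ \eta_i\ge a\lambda_i & (b-a)\lambda_i^2 & -(b-a)\lambda_i & 0\\
i\in L,\ \eta_i<a\lambda_i & q_+(\lambda_i,\eta_i) & \eta_i-b\lambda_i & \lambda_i-\eta_i/a\\
i\in N & q_-(\lambda_i,\eta_i) & a\lambda_i-\eta_i & \eta_i/b-\lambda_i\\
i\in E & \frac{b-a}{ab}\eta_i^2 & 0 & -\frac{b-a}{ab}\eta_i
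\end{array}
\end{equation}
In the second row $\lambda_i,\eta_i<0$, and in the third row $\lambda_i,\eta_i>0$.

\begin{proposition}\label{prop:gap}
The following statements hold at every $z$.
\begin{itemize}
\item[(a)] (\emph{Signs}) If $i\in N$, then $v_i,w_i<0$. If $i\notin N$, then $v_iw_i=0$ or $v_i,w_i>0$. Moreover, $v_i\lambda_i<0$ whenever $v_i\ne0$, and $w_i\eta_i<0$ whenever $w_i\ne0$.
\item[(b)] (\emph{Sizes}) $|v_i|\le\mu b|\lambda_i|$ and $|w_i|\le(\mu/a)|\eta_i|$.
\item[(c)] (\emph{Identities}) $\mu(b-a)\min(\lambda_i,\eta_i/a)=-(v_i+bw_i)$ and $\mu(b-a)\min(\lambda_i,\eta_i/b)=-(v_i+aw_i)$.
\item[(d)] (\emph{Growth}) $2\delta^{ab}(\lambda_i,\eta_i)\ge\frac{b-a}{ab}\min(a\lambda_i,\eta_i)^2$. If $i\in L$, then also $2\delta^{ab}(\lambda_i,\eta_i)\ge(b-a)\lambda_i^2$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
Statements (a)--(c) are read off each row of \eqref{eq:table}. Statement (d) is immediate in the first and fourth rows, and follows from \eqref{eq:qplus} in the second. In the third row, $0<b\lambda_i-\eta_i<(b-a)\lambda_i$, so \eqref{eq:qminus} gives $q_-(\lambda_i,\eta_i)\ge(b-a)(a/b)\lambda_i^2$.
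\end{IEEEproof}

\section{Lipschitz continuously differentiable optimization}\label{sec:lc1}

\subsection{Directional derivatives}

By \eqref{eq:delta}, for each $z$ and $d$ there is a number $Q(z;d)=\sum_iQ_i(z;d)$, with one term for each pair, such that
\begin{equation}\label{eq:Q}
\varphi^{ab}(z+td)=\varphi^{ab}(z)+t\nabla_z\varphi^{ab}(z)d+\tfrac12t^2Q(z;d)\qquad\text{for small }t\ge0 .
\end{equation}
The second-order directional derivative of \cite{bental}, used in \cite{lin25}, is then $D^2(\varphi^{ab}(z);d,p)=\nabla_z\varphi^{ab}(z)p+\frac12Q(z;d)$.

\begin{proposition}\label{prop:curv}
For all $z$, $d$ and $i$,
\begin{equation}\label{eq:curv}
Q_i(z;d)\le\frac2a d_{\eta,i}^2+
\begin{cases}
2b\,d_{\lambda,i}^2,& i\in L,\\
-\frac a2\,d_{\lambda,i}^2,& i\in N,\\
0,& i\in E .
\end{cases}
\end{equation}
If $\eta_i>a\lambda_i$, then also $Q_i(z;d)\le(b-a)d_{\lambda,i}^2$.
\end{proposition}
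\begin{IEEEproof}
Write $(s,t)=(d_{\lambda,i},d_{\eta,i})$. By \eqref{eq:delta}, $Q_i=\frac{b-a}{ab}t^2-\omega_a/a+\omega_b/b$. Here $0\le\omega_c\le(t-cs)^2$, with $\omega_c=(t-cs)^2$ if $\eta_i>c\lambda_i$ and $\omega_c=0$ if $\eta_i<c\lambda_i$. For $i\in L$ we get $Q_i\le q_+(s,t)$ and use $-2st\le as^2+t^2/a$. For $i\in N$ we get $Q_i=q_-(s,t)$ and use $2st\le as^2/2+2t^2/a$. For $i\in E$ we have $\omega_b=0$, so $Q_i\le t^2/a$. The last claim follows from $\omega_a=(t-as)^2$ and $\omega_b\le(t-bs)^2$.
\end{IEEEproof}

Thus, for large $a$, a change of $\lambda_N$ produces strong negative curvature, whereas a change of $\eta$ costs little.

\subsection{Optimality condition}

\begin{proposition}\label{prop:sonc}
Let $z$ be a local minimizer of $\mathcal P_{gap}(\mu,a,b)$, and let $\nabla_zh(z)$ have full row rank. Then there is $u$ with $\nabla_zJ(z)+G(z;u,v,w)=0$ and
\begin{equation}\label{eq:sonc}
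d^T\Big(\nabla_{zz}J(z)+\sum_lu_l\nabla_{zz}h_l(z)\Big)d+\mu Q(z;d)\ge0\qquad\text{for all }d\in\ker\nabla_zh(z).
\end{equation}
\end{proposition}

The standard proof is recalled in the Appendix.

\begin{remark}\label{rem:sonc}
At a KKT point, the second-order condition in \cite[Theorem 1]{lin25} is \eqref{eq:sonc} without the Hessians of $h$. In that form it is not necessary for nonlinear $h$. For example, the minimizer $0$ of $x_2-x_1^2/2$ subject to $x_2=x_1^2$ violates it for $d=(1,0)$. The next definition covers both forms.
\end{remark}

Given parameters $(\mu^k,a^k,b^k)$ and points $z^k$, we write $\varphi^k,Q^k,v^k,w^k,L^k,N^k,E^k$ for the associated objects, and put $m^k=(v^k,w^k)$.

\begin{definition}[Approximate second-order points]\label{def:seq}
A sequence $(z^k,u^k)$ is an \emph{approximate second-order sequence} if, for some constant $C$,
\begin{subequations}
\begin{align}
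&\nabla_zJ(z^k)+G(z^k;u^k,v^k,w^k)\to0,\label{eq:s1}\\
&\mu^kb^k\|h(z^k)\|\le C,\label{eq:s2}\\
&\mu^kQ^k(z^k;d)\ge-C(1+\|u^k\|)\|d\|^2\qquad\text{for all }d\in\ker\nabla_zh(z^k).\label{eq:s3}
\end{align}
\end{subequations}
\end{definition}

KKT points with bounded $z^k$ that satisfy either second-order condition in Remark~\ref{rem:sonc} form such a sequence. The tolerance in \eqref{eq:s3} need not tend to zero.

\section{Convergence analysis}\label{sec:conv}

Throughout this section the parameters satisfy
\begin{equation}\label{eq:par}
\inf_ka^k>0,\qquad\inf_kb^k/a^k>1,\qquad\mu^k/a^k\to\infty .
\end{equation}
We fix a limit point $\bar z$ and pass to a subsequence that converges to it. The lemmas below use the following assumption.

\medskip\noindent
\textbf{Assumption A.} The sequence $(z^k,u^k)$ is an approximate second-order sequence, $z^k\to\bar z$, the matrix $\nabla_zh(\bar z)$ has full row rank, and $a^k\varphi^k(z^k)\to0$.
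\medskip

The last requirement follows from \eqref{eq:par} if the costs $J(z^k)+\mu^k\varphi^k(z^k)$ are bounded above, as they are in \cite{lin25}. The rank condition and \eqref{eq:s1} give
\begin{equation}\label{eq:ubound}
\|u^k\|=O(1+\|m^k\|).
\end{equation}
The analysis has three steps.

\emph{Step 1}: show that $\bar z$ is feasible and that only the entries $w^k_{N^k}$ can violate the M-pattern.

\emph{Step 2}: use the second-order condition to show that these entries are small relative to $1+\|m^k\|$.

\emph{Step 3}: bound the multipliers and pass to the limit.

\subsection{Feasibility analysis}

Let $\hat w^k$ be obtained from $w^k$ by setting the entries in $N^k$ to zero.

\begin{lemma}\label{lem:feas}
Under Assumption A, the point $\bar z$ is feasible for \eqref{eq:mpcc} and $b^k\|\lambda^k_{L^k}\|^2\to0$. For large $k$, we have $L^k\cup N^k\subset\mathcal A$, and $(v^k,\hat w^k)$ has the M-pattern at $\bar z$.
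\end{lemma}
\begin{IEEEproof}
Since $\mu^kb^k\to\infty$, \eqref{eq:s2} gives $h(\bar z)=0$. By \eqref{eq:par}, the ratio $b^k/(b^k-a^k)$ is bounded. Proposition~\ref{prop:gap}(d) and $a^k\varphi^k(z^k)\to0$ therefore give $\min(a^k\lambda^k,\eta^k)\to0$ and $b^k\|\lambda^k_{L^k}\|^2\to0$.

Multiplying one argument of a minimum by a factor of at least one does not decrease the absolute value of the minimum. Hence
\begin{equation}\label{eq:minscale}
|\min(s,t)|\le\max(1,1/a)\,|\min(as,t)| .
\end{equation}
It follows that $\min(\bar\lambda,\bar\eta)=0$, so $\bar z$ is feasible.

Let $k$ be large. If $i\in\mathcal I_\eta$, then $\eta_i^k<a^k\lambda_i^k<b^k\lambda_i^k$, so $i\in E^k$ and $v_i^k=0$. In particular $L^k\cup N^k\subset\mathcal A$. If $i\in\mathcal I_\lambda$, then $\eta^k_i>a^k\lambda_i^k$, because $\eta_i^k\to\bar\eta_i>0$ and $\min(a^k\lambda_i^k,\eta_i^k)\to0$. The first or third row of \eqref{eq:table} then applies, and $\hat w_i^k=0$. The condition on $\mathcal I_{\lambda\eta}$ follows from Proposition~\ref{prop:gap}(a).
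\end{IEEEproof}

\subsection{Curvature analysis}

We begin with fixed $a$ and $b$. For $j\in\mathcal I_{\lambda\eta}$, define
\begin{equation}\label{eq:chi}
\chi_j=\inf\big\{\|d_{\eta,\mathcal I_\eta\cup\mathcal I_{\lambda\eta}}\|:\ \nabla_zh(\bar z)d=0,\ d_{\lambda,j}=1,\ d_{\lambda,\mathcal A\setminus\{j\}}=0\big\},
\end{equation}
where $\inf\emptyset=\infty$. Put $\chi(\bar z)=\max_j\chi_j$, with $\chi(\bar z)=0$ if $\mathcal I_{\lambda\eta}=\emptyset$. Three cases are useful.
\begin{itemize}
\item Under the MPCC-LICQ, $\chi(\bar z)=0$.
\item Under the NNAMCQ, $\chi(\bar z)<\infty$. Indeed, a linear dependence among the rows of $\nabla_z\Phi_{\mathcal A}(\bar z)$ would give an abnormal triple with $w=0$.
\item If $h(z)=\eta-F(x,\lambda)$, then $\chi(\bar z)\le\|\nabla_\lambda F(\bar x,\bar\lambda)\|$. To see this, take $d_x=0$ and let $d_\lambda$ be the $j$-th unit vector.
\end{itemize}

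\begin{lemma}\label{lem:fixed}
Let Assumption A hold with $a^k\equiv a>2\chi(\bar z)$ and $b^k\equiv b$. Then $N^k=\emptyset$ for large $k$.
\end{lemma}
\begin{IEEEproof}
For $i\in\mathcal I_\lambda$ and large $k$ we have $\eta_i^k>\max(a\lambda_i^k,b\lambda_i^k)$. With Lemma~\ref{lem:feas}, this gives $N^k\subset\mathcal I_{\lambda\eta}$.

Suppose that $j\in N^k$ along a subsequence. Choose $d$ admissible in \eqref{eq:chi} with $\|d_{\eta,\mathcal I_\eta\cup\mathcal I_{\lambda\eta}}\|<a/2$, and let $d^k$ be its projection onto $\ker\nabla_zh(z^k)$. The rank condition gives $d^k\to d$. Apply the last claim of Proposition~\ref{prop:curv} on $\mathcal I_\lambda$, and \eqref{eq:curv} on the other indices, recalling that $\mathcal I_\eta\subset E^k$. This yields
\[
\limsup_kQ^k(z^k;d^k)\le-\frac a2+\frac2a\|d_{\eta,\mathcal I_\eta\cup\mathcal I_{\lambda\eta}}\|^2<0 .
\]
On the other hand, $\|m^k\|/\mu^k=\|\nabla_z\varphi^{ab}(z^k)\|\to\|\nabla_z\varphi^{ab}(\bar z)\|=0$. Thus \eqref{eq:s3} and \eqref{eq:ubound} give $\liminf_kQ^k(z^k;d^k)\ge0$, a contradiction.
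\end{IEEEproof}

When $\chi(\bar z)=\infty$, the constraints may block every direction that changes $\lambda_N$ and leaves $\lambda_L$ fixed. The set $N^k$ can then be nonempty even at strict local minimizers. The next lemma shows that $\lambda_N$ must in that case be as small as $\lambda_L$. By Proposition~\ref{prop:gap}(c), $w_N$ enters $\lambda_N$ with the factor $b$, while $w_L$ enters $\lambda_L$ with the factor $a$. This produces the ratio $a/b$.

\begin{lemma}\label{lem:growing}
Let Assumption A and the error bounds \eqref{eq:eb} hold. Suppose that $a^k\to\infty$ and $\|m^k\|=o(\mu^ka^k)$. Then, for large $k$,
\begin{equation}\label{eq:key}
\|\lambda^k_{N^k}\|\le\kappa\big(\|h(z^k)\|+\|\lambda^k_{L^k}\|\big).
\end{equation}
Consequently,
\begin{equation}\label{eq:wsmall}
\|w^k_{N^k}\|=O\Big(\frac{a^k}{b^k}\big(1+\|m^k\|\big)\Big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Suppose that \eqref{eq:key} fails along a subsequence. We may assume that $L^k=L$ and $N^k=N$ are constant on it, with $L\cup N\subset\mathcal A$. Put $\pi^k=\|h(z^k)\|+\|\lambda_L^k\|$. Lemma~\ref{lem:feas} and \eqref{eq:s2} give
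\begin{equation}\label{eq:pi}
b^k(\pi^k)^2\to0 .
\end{equation}
We construct a direction that violates \eqref{eq:s3}.

First, let $\hat z^k$ be a nearest point of $\mathcal M_L$ to $z^k$. By \eqref{eq:eb}, $\|z^k-\hat z^k\|\le\kappa\pi^k$, so $\hat z^k\to\bar z$. Since $\|\lambda_N^k\|>\kappa\pi^k$, the number $t^k=\|\hat\lambda_N^k\|$ is positive. It tends to zero because $N\subset\mathcal A$.

Next, let $\check z^k$ be a nearest point of $\mathcal M_{L\cup N}$ to $\hat z^k$. We have $\|\Phi_{L\cup N}(\hat z^k)\|=t^k$. Hence $e^k=(\hat z^k-\check z^k)/t^k$ satisfies
\[
\|e^k\|\le\kappa,\qquad\|e^k_{\lambda,N}\|=1 .
\]
The map $\Phi_L$ vanishes at both $\hat z^k$ and $\check z^k$, so Taylor's theorem gives $\nabla_z\Phi_L(\hat z^k)e^k=O(t^k)$. By \eqref{eq:eblin}, there are vectors $\hat e^k$ with
\[
\hat e^k-e^k\to0,\qquad\nabla_zh(\hat z^k)\hat e^k=0,\qquad\hat e^k_{\lambda,L}=0 .
\]

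Finally, let $d^k$ be the projection of $\hat e^k$ onto $\ker\nabla_zh(z^k)$. Since $\nabla_zh$ is locally Lipschitz, $\nabla_zh(z^k)\hat e^k=O(\pi^k)$. The rank condition then gives $d^k-\hat e^k=O(\pi^k)$. Thus $d^k$ is bounded, $\|d^k_{\lambda,N}\|\to1$, and $d^k_{\lambda,L}=O(\pi^k)$. By \eqref{eq:curv} and \eqref{eq:pi},
\[
\frac{Q^k(z^k;d^k)}{a^k}\le-\frac12\|d^k_{\lambda,N}\|^2+\frac{2b^k}{a^k}\|d^k_{\lambda,L}\|^2+\frac{2}{(a^k)^2}\|d^k_\eta\|^2\ \longrightarrow\ -\frac12 .
\]
However, \eqref{eq:s3} bounds the left side below by $-C(1+\|u^k\|)\|d^k\|^2/(\mu^ka^k)$. This tends to zero by \eqref{eq:ubound} and $\|m^k\|=o(\mu^ka^k)$. The contradiction proves \eqref{eq:key}.

For \eqref{eq:wsmall}, we omit the counter $k$. Proposition~\ref{prop:gap}(c) gives
\[
\mu(b-a)\lambda_N=-(v_N+bw_N),\qquad\mu(b-a)\lambda_L=-(v_L+aw_L).
\]
All entries of $v_N$ and $w_N$ are negative. Using \eqref{eq:key} and \eqref{eq:s2}, we obtain
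\[
b\|w_N\|\le\mu(b-a)\|\lambda_N\|\le\kappa\big(\mu b\|h(z)\|+\|v_L+aw_L\|\big)\le\kappa\big(C+(1+a)\|m\|\big),
\]
which is \eqref{eq:wsmall}.
\end{IEEEproof}

\subsection{Mordukhovich and strong stationarity analysis}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let \eqref{eq:par} and Assumption A hold, so that $\bar z$ is feasible. Suppose that MPCC quasinormality holds at $\bar z$ and that one of the following rules is used:
\begin{itemize}
\item[(G)] $a^k\to\infty$ and $b^k/a^k\to\infty$;
\item[(F)] $a^k\equiv a$ and $b^k\equiv b$, with $b>a>2\chi(\bar z)$.
\end{itemize}
Then the following statements hold.
\begin{itemize}
\item[(i)] The sequence $(u^k,v^k,w^k)$ is bounded, and each of its limit points is an M-multiplier. In particular, $\bar z$ is M-stationary.
\item[(ii)] If one of these limit points satisfies ULSC, then $\bar z$ is strongly stationary.
\item[(iii)] $\|\min(\lambda^k,\eta^k)\|=O(a^k/\mu^k)$. The distance from $(v^k,w^k)$ to the pairs with the M-pattern is $O(a^k/b^k)$ under (G), and is eventually zero under (F).
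\end{itemize}
\end{theorem}
\begin{IEEEproof}
Suppose that $\|m^k\|\to\infty$ along a subsequence. By \eqref{eq:ubound}, we may assume that $N^k=N$ is constant and that
\[
\frac{(u^k,v^k,w^k)}{\|m^k\|}\to(\tilde u,\tilde v,\tilde w),\qquad\|(\tilde v,\tilde w)\|=1 .
\]
Dividing \eqref{eq:s1} by $\|m^k\|$ gives $G(\bar z;\tilde u,\tilde v,\tilde w)=0$.

We claim that $\tilde w_N=0$. Under (F), $N$ is empty by Lemma~\ref{lem:fixed}. Under (G), there is nothing to prove if $\tilde w=0$. Otherwise, Proposition~\ref{prop:gap}(b) gives
\[
\|m^k\|=O(\|w^k\|)=O(\mu^k/a^k)=o(\mu^ka^k).
\]
By Proposition~\ref{prop:eb}, Lemma~\ref{lem:growing} applies to the subsequence, and the claim follows from \eqref{eq:wsmall}. Therefore $(\tilde v,\tilde w)$ is also the limit of $(v^k,\hat w^k)/\|m^k\|$. It has the M-pattern by Lemma~\ref{lem:feas}, so $(\tilde u,\tilde v,\tilde w)$ is abnormal.

We now construct a sequence satisfying \eqref{eq:qn}. By the rank condition, the implicit function theorem and \eqref{eq:s2}, there are points $y^k$ with
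\[
h(y^k)=\frac{\tilde u}{\mu^kb^k},\qquad\mu^kb^k\|y^k-z^k\|=O(1).
\]
They converge to $\bar z$ and satisfy the first implication in \eqref{eq:qn}. If $\tilde v_i\ne0$, then Proposition~\ref{prop:gap}(a),(b) give $\tilde v_i\lambda_i^k<0$ for large $k$, and $\mu^kb^k|\lambda_i^k|\ge|v_i^k|\to\infty$. Hence $\lambda_i(y^k)$ eventually has the sign of $\lambda_i^k$. Likewise, if $\tilde w_i\ne0$, then $\tilde w_i\eta_i^k<0$ and $\mu^kb^k|\eta_i^k|\ge a^kb^k|w_i^k|\to\infty$, so $\eta_i(y^k)$ eventually has the sign of $\eta_i^k$. Thus \eqref{eq:qn} holds for large $k$, contrary to quasinormality.

Consequently $m^k$ is bounded, and so is $u^k$. Lemma~\ref{lem:growing} now gives $\|w^k-\hat w^k\|=O(a^k/b^k)$ under (G). Lemma~\ref{lem:fixed} gives $w^k=\hat w^k$ for large $k$ under (F). With Lemma~\ref{lem:feas}, this proves the second part of (iii). Passing to the limit in \eqref{eq:s1} proves (i).

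An M-multiplier with $v_iw_i\ne0$ on $\mathcal I_{\lambda\eta}$ has $v_i,w_i>0$ there, which proves (ii). Finally, Proposition~\ref{prop:gap}(c) gives
\[
\min(a^k\lambda^k,\eta^k)=-\frac{a^k(v^k+b^kw^k)}{\mu^k(b^k-a^k)}=O(a^k/\mu^k),
\]
and \eqref{eq:minscale} completes the proof of (iii).
\end{IEEEproof}

\begin{remark}
Under the MPCC-LICQ, the rank condition and quasinormality hold, the multiplier is unique, and $\chi(\bar z)=0$. Rule (F) then allows all $0<a<b$, so Theorem~\ref{thm:main} contains \cite[Theorem 3]{lin25}. An example of rule (G) is $(a^k,\mu^k,b^k)=(k,k^2,k^3)$ for $k\ge2$.
\end{remark}

For affine constraints the CQ and the rank condition disappear, and inequalities can be included.

\begin{corollary}\label{cor:affine}
Let $h$ be affine, and add affine constraints $g(z)\le0$ to both \eqref{eq:mpcc} and $\mathcal P_{gap}$. Let \eqref{eq:par} and (G) hold. Let $z^k$ be KKT points of the penalty problems with costs bounded above. Assume that
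\[
d^T\nabla_{zz}J(z^k)d+\mu^kQ^k(z^k;d)\ge0
\]
for all $d$ annihilated by the gradients of $h$ and of the components of $g$ active at $z^k$. (Local minimizers are KKT points with this property.) Then every limit point $\bar z$ is feasible and M-stationary: there are $u$, $\gamma\ge0$, and $(\bar v,\bar w)$ with the M-pattern such that
\[
\nabla_zJ(\bar z)+G(\bar z;u,\bar v,\bar w)+\gamma^T\nabla_zg=0,\qquad\gamma^Tg(\bar z)=0 .
\]
\end{corollary}
\begin{IEEEproof}
Pass to a subsequence converging to $\bar z$ on which the active set $A$ of $g$ is constant. Let $\tilde h$ be a maximal subfamily of $(h,g_A)$ with linearly independent gradients. Assumption A and quasinormality hold for \eqref{eq:mpcc} with $\tilde h$ in place of $h$. By Theorem~\ref{thm:main}, a further subsequence of $(v^k,w^k)$ converges to some $(\bar v,\bar w)$ with the M-pattern. The KKT conditions give
\[
-\nabla_zJ(z^k)+(v^k)^T\nabla_z\lambda+(w^k)^T\nabla_z\eta\in\{u^T\nabla_zh+\gamma_A^T\nabla_zg_A:\ u\in\mathbb R^{n_h},\ \gamma_A\ge0\}.
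\]
This cone is closed and does not depend on $k$, so the inclusion holds in the limit. Also $h(\bar z)=0$, $g(\bar z)\le0$ and $g_A(\bar z)=0$ by continuity.
\end{IEEEproof}

Quasinormality can also be exchanged for the error bounds \eqref{eq:eb} together with the asymptotic regularity used in \cite{ahss,jia,wang26}. Call $\bar z$ \emph{AM-regular} if the set-valued map
\[
z\mapsto\{G(z;u,v,w):\ u\in\mathbb R^{n_h},\ (v,w)\text{ has the M-pattern at }\bar z\}
\]
is outer semicontinuous at $\bar z$. The bounds \eqref{eq:eb} always hold when $h(z)=\eta-F(x,\lambda)$, since each $\nabla_z\Phi_S$ then has full row rank.

\begin{corollary}\label{cor:am}
Let \eqref{eq:par}, Assumption A, (G) and \eqref{eq:eb} hold, and let the costs be bounded above. Suppose that $\mu^k=o(b^k)$ and $b^k=o(\mu^k(a^k)^2)$, as is the case for $(a^k,\mu^k,b^k)=(k,k^2,k^3)$. Then
\[
\nabla_zJ(z^k)+G(z^k;u^k,v^k,\hat w^k)\to0 .
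\]
If $\bar z$ is AM-regular, it is M-stationary.
\end{corollary}
\begin{IEEEproof}
We omit the counter $k$. Since $\mu\varphi(z)$ is bounded, Proposition~\ref{prop:gap}(d) gives $\|\lambda_L\|=O((\mu b)^{-1/2})$. By Proposition~\ref{prop:gap}(b), $\|v_L\|=O(\sqrt{\mu b})$ and $\|w\|=O(\mu/a)$. By \eqref{eq:table}, $v_E=0$ and $\|v_N\|\le\mu\|\eta\|$. Hence $\|m\|=o(\mu a)$, and Lemma~\ref{lem:growing} applies. From \eqref{eq:table}, \eqref{eq:key} and \eqref{eq:s2},
\[
\|w_N\|\le\mu\|\lambda_N\|=O\big(1/b+\sqrt{\mu/b}\big)\to0 .
\]
The claims follow from \eqref{eq:s1} and Lemma~\ref{lem:feas}.
\end{IEEEproof}

\subsection{Sharpness analysis}

All problems in the next theorem have linear $J$ and $h$, with $\nabla_zh$ of full row rank. They therefore satisfy the CQ and the rank condition of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:sharp}
Consider parameter sequences satisfying \eqref{eq:par}.
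\begin{itemize}
\item[(i)] For every $a>0$ there is a problem such that, whenever $a^k\equiv a$, some strict local minimizers of $\mathcal P_{gap}(\mu^k,a^k,b^k)$ have bounded costs and converge to a feasible point that is not M-stationary.
\item[(ii)] For every $\theta>1$ there is a problem for which the same happens whenever $b^k=\theta a^k$.
\item[(iii)] There is a problem satisfying the MPCC-LICQ such that, for every parameter sequence, some local minimizers have bounded costs and converge to a feasible point that is not strongly stationary.
\item[(iv)] There is a problem for which some local minimizers of the product penalty, and of the Scholtes relaxation, converge to a feasible point that satisfies the NNAMCQ but is not M-stationary.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
In all examples there is no variable $x$, and the limit is the origin.

Parts (i) and (ii) share a construction. Take $J=\bar v^T\lambda+\bar w^T\eta$ with $\bar v_1,\bar w_1<0$ and $\bar v_i,\bar w_i>0$ for $i\ge2$. Put $\nu=\mu(b-a)$ and define $z$ by
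\begin{equation}\label{eq:expoint}
\nu(\lambda_1,\eta_1)=-\big(\bar v_1+b\bar w_1,\ b(\bar v_1+a\bar w_1)\big),\qquad
\nu(\lambda_i,\eta_i)=-\big(\bar v_i+a\bar w_i,\ a(\bar v_i+b\bar w_i)\big),\quad i\ge2 .
\end{equation}
Then
\[
\eta_1-a\lambda_1=-\frac{\bar v_1}\mu,\quad b\lambda_1-\eta_1=-\frac{b\bar w_1}\mu,\qquad
\eta_i-b\lambda_i=\frac{\bar v_i}\mu,\quad a\lambda_i-\eta_i=\frac{a\bar w_i}\mu\quad(i\ge2),
\]
and all these numbers are positive. Thus pair $1$ lies in the interior of the third case of \eqref{eq:table}, the other pairs lie in the interior of the second case, and $(v,w)=(\bar v,\bar w)$. The gradient of $J+\mu\varphi^{ab}$ therefore vanishes at $z$. It follows that $z$ is a strict local minimizer if $h(z)=0$ and
\[
q(d)=q_-(d_{\lambda,1},d_{\eta,1})+\sum_{i\ge2}q_+(d_{\lambda,i},d_{\eta,i})
\]
is positive definite on $\ker\nabla_zh$. By \eqref{eq:par}, $z\to0$. By Euler's identity the cost equals $J(z)/2$, so it also tends to zero.

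An M-multiplier at the origin would satisfy $(v^T,w^T)=(\bar v^T,\bar w^T)+u^T\nabla_zh$. It would also have $\max(v_1,w_1)\ge0$ and $v_iw_i\ge0$ for all $i$.

(i) Take three pairs, write $r_i(z)=\eta_i-a\lambda_i$, and let
\[
h=2r_1+r_2-r_3,\qquad(\bar v_1,\bar w_1)=(-4a,-4),\quad(\bar v_2,\bar w_2)=(a,9),\quad(\bar v_3,\bar w_3)=(a,1).
\]
At \eqref{eq:expoint}, $\mu h=8a-9a+a=0$. On $\ker\nabla_zh$ we have $r_1(d)^2\le(r_2(d)^2+r_3(d)^2)/2$. By \eqref{eq:qplus} and \eqref{eq:qminus},
\[
q(d)\ge\frac{b-a}{ab}d_{\eta,1}^2+(b-a)(d_{\lambda,2}^2+d_{\lambda,3}^2)+\frac{r_2(d)^2+r_3(d)^2}{2a}.
\]
On $\ker\nabla_zh$, the right side vanishes only at $d=0$. If $v_1\ge0$, then $u\le-2$ and $v_3w_3=a(1+u)(1-u)<0$. If $w_1\ge0$, then $u\ge2$ and $v_2w_2=a(1-u)(9+u)<0$. Hence the origin is not M-stationary.

(ii) Take five pairs, let $\ell=\sqrt{8\theta/(\theta-1)}$, and put
\[
h=(\ell\lambda_1+\lambda_2-\lambda_3,\ \ell\eta_1+\eta_4-\eta_5),
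\]
\[
\bar v=(-2\ell,\ 1+2\ell^2,\ 1,\ 1+2\theta\ell^2,\ 1),\qquad
\bar w=(-2\ell,\ 1+2\theta\ell^2,\ 1,\ 1+2\ell^2,\ 1).
\]
At \eqref{eq:expoint}, both components of $\nu h$ equal $2\ell^2(b-\theta a)=0$. For $d\in\ker\nabla_zh$, write $p_i=q_+(d_{\lambda,i},d_{\eta,i})$. By \eqref{eq:qplus},
\[
p_2+p_3\ge\frac{(b-a)\ell^2}2d_{\lambda,1}^2\ge4a\,d_{\lambda,1}^2,\qquad
p_4+p_5\ge\frac{(b-a)\ell^2}{2ab}d_{\eta,1}^2=\frac4a\,d_{\eta,1}^2 .
\]
Since $q_-(s,t)\ge-2as^2-2t^2/a$, we get $q(d)\ge\frac12(p_2+p_3+p_4+p_5)$. This is positive for $d\ne0$, because $q_+$ is positive definite and the last four pairs determine the first. If $v_1\ge0$, then $u_1\ge2$ and $v_3w_3=1-u_1<0$. If $w_1\ge0$, then $u_2\ge2$ and $v_5w_5=1-u_2<0$. Hence the origin is not M-stationary.

(iii) Take one pair, no equality constraint, and $J=-\lambda$. Near $(\lambda,\eta)=(1,2b)/\nu$ the cost is $-\lambda+\nu\lambda^2/2$, so this point is a local minimizer. It tends to the origin, where the unique multiplier is $(v,w)=(-1,0)$.

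(iv) Take $J=\lambda_2+\eta_2-2\lambda_1-2\eta_1$ and $h=\lambda_1-\eta_1-\lambda_2+\eta_2$. An abnormal triple at the origin would have $u\ne0$ and $v_1w_1=-u^2<0$, so the NNAMCQ holds. The multipliers are $(v_1,w_1)=(u-2,-u-2)$ and $(v_2,w_2)=(1-u,1+u)$. The condition $\max(v_1,w_1)\ge0$ forces $|u|\ge2$, and then $v_2w_2<0$. Hence the origin is not M-stationary.

Put $s=\lambda_1+\eta_1$ and $t=\lambda_1-\eta_1$. On the set $\{h=0,\ \lambda,\eta\ge0\}$ we have $J\ge|t|-2s$. The product penalty minimizes $J+\mu\lambda^T\eta$ on this set, and
\[
J+\mu\lambda^T\eta\ge\big(|t|-\mu t^2/4\big)+\big(\mu s^2/4-2s\big)\ge-4/\mu\qquad\text{for }|t|\le4/\mu .
\]
Equality holds at $\lambda_1=\eta_1=2/\mu$, $\lambda_2=\eta_2=0$, so this point is a local minimizer. The Scholtes relaxation minimizes $J$ on the same set subject to $\lambda_i\eta_i\le\tau$. There $J\ge|t|-2\sqrt{4\tau+t^2}\ge-4\sqrt\tau$ for small $|t|$. Thus $\lambda_1=\eta_1=\sqrt\tau$, $\lambda_2=\eta_2=0$ is a local minimizer. These points tend to the origin as $\mu\to\infty$ and $\tau\downarrow0$, respectively.
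\end{IEEEproof}

In (i) and (ii), the multiplier estimates are constant and satisfy ULSC. Hence, for any fixed $a$ and $b$, the MPCC-LICQ in \cite[Theorem 3]{lin25} cannot simply be replaced by quasinormality.

\section{Conclusion}\label{sec:concl}

When $a$, $b/a$ and $\mu/a$ tend to infinity, approximate second-order points of the gap penalty reformulation have M-stationary limits under MPCC quasinormality and full row rank of $\nabla_zh$. These limits are strongly stationary if the limiting multiplier satisfies ULSC. Affine constraints need no CQ, and fixed parameters suffice when $a>2\chi(\bar z)$. Neither growth condition on $a$ and $b$ can be dropped, and the product penalty and the Scholtes relaxation do not share this guarantee. The analysis does not cover nonlinear inequality constraints, nor does it assess the numerical effect of a large ratio $b/a$.

\appendix

\subsection{Proof of Proposition \ref{prop:eb}}

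\begin{IEEEproof}
There are finitely many sets $S$, so we fix one and write $\Phi=\Phi_S$ and $\mathcal M=\mathcal M_S$. If \eqref{eq:eb} fails, there are $z^k\to\bar z$ with $\rho^k:=\dist(z^k,\mathcal M)>k\|\Phi(z^k)\|$. Let $y^k$ minimize the coercive function $\|\Phi(y)\|+(2/k)\|y-z^k\|$. Comparison with $z^k$ gives $\|y^k-z^k\|<\rho^k/2$. Hence $y^k\to\bar z$ and $\Phi(y^k)\ne0$.

Put $\sigma^k=\Phi(y^k)/\|\Phi(y^k)\|$. Optimality gives $\|(\sigma^k)^T\nabla_z\Phi(y^k)\|\le2/k$. Write a limit point of $\sigma^k$ as $(u,-v_S)$, extend $v_S$ by zeros, and set $w=0$. Then $(u,v,w)$ is abnormal, and a subsequence of $y^k$ satisfies \eqref{eq:qn}. This contradicts quasinormality.

Now let $y\in\mathcal M\cap U$. For small $t>0$, \eqref{eq:eb} gives $y_t\in\mathcal M$ with
\[
\|y+te-y_t\|\le\kappa\|\Phi(y+te)\|=\kappa t\|\nabla_z\Phi(y)e\|+o(t).
\]
The quotients $(y_t-y)/t$ are bounded. Any limit point $e'$ as $t\downarrow0$ lies in $\ker\nabla_z\Phi(y)$ and satisfies $\|e-e'\|\le\kappa\|\nabla_z\Phi(y)e\|$. This proves \eqref{eq:eblin}.
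\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop:sonc}}

\begin{IEEEproof}
The Lagrange multiplier rule gives $u$ such that $\mathcal L=J+\mu\varphi^{ab}+u^Th$ has zero gradient at $z$. For $d\in\ker\nabla_zh(z)$, the implicit function theorem gives a curve $z(t)=z+td+t^2p+o(t^2)$ on which $h$ vanishes. Since $\nabla_z\varphi^{ab}$ is Lipschitz,
\[
\varphi^{ab}(z(t))=\varphi^{ab}(z+td)+t^2\nabla_z\varphi^{ab}(z)p+o(t^2).
\]
Combine this with \eqref{eq:Q} and the Taylor expansions of $J$ and $h$. Because $\nabla_z\mathcal L(z)=0$, the difference $\mathcal L(z(t))-\mathcal L(z)$ equals $t^2/2$ times the left side of \eqref{eq:sonc}, up to $o(t^2)$. Local minimality makes this difference nonnegative for small $t>0$.
\end{IEEEproof}

\end{document}
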